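# Design of survivable networks with arbitrary edge-connectivity requirements on series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the undirected survivable network design problem in which every pair of nodes has its own edge-connectivity requirement. We prove that it can be solved in polynomial time on series–parallel graphs, with parallel edges listed explicitly. No restriction is placed on the number, the size or the parity of the requirements. The problem is known to be NP-hard on graphs of treewidth three, so this determines the treewidth threshold for its tractability. The algorithm rests on a formulation with one extra variable per triangle of a 2-tree and on an exchange theorem for pairs of solutions. We also show that the cut and trivial inequalities describe the associated polytope on series–parallel graphs whenever all pairwise requirements are even.

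*Keywords:* survivable networks; series–parallel graph; edge-connectivity; polynomial algorithm; polytope; submodular function

## 1. Introduction

A telecommunication network withstands link failures when its centers are joined by several disjoint routes, and the number of routes needed depends on the pair of centers. Finding a cheapest network with this property is hard in general. Much effort has therefore gone into sparse topologies, and above all into series–parallel graphs. Results on these graphs also serve in general networks, because an inequality valid for a series–parallel contraction is a cutting plane for the original graph. The SP-partition inequalities used by Almathkour et al. (2025) arise in this way.

Since the early 1980s, the series–parallel case has been solved for one pattern of requirements after another. This paper solves it for all patterns.

### 1.1. The survivable network design problem

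Let $G=(V,E)$ be an undirected graph with rational edge weights. Parallel edges are allowed and are listed one by one. A *demand* $d$ consists of two nodes, its *ends*, and an integer requirement $r_d\ge 1$. The *edge survivable network design problem* (ESNDP) asks for a minimum weight subset of $E$ that contains $r_d$ edge-disjoint paths between the ends of each demand $d$.

Pairwise requirements go back to Steiglitz et al. (1969). The model of Grötschel et al. (1995) is the special case in which each node $v$ has a connectivity type $r(v)$ and the pair $u,v$ requires $\min\{r(u),r(v)\}$ paths.

### 1.2. Our contributions

**Theorem 1.** *The ESNDP with arbitrary demands can be solved in polynomial time on series–parallel graphs.*

The problem is NP-hard on graphs of treewidth three, even when all requirements equal 1 (Gassner, 2010). Series–parallel graphs are the graphs of treewidth at most two. Hence the treewidth bound in Theorem 1 cannot be raised unless P = NP.

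The same tools give a polyhedral result.

**Theorem 2.** *If $G$ is series–parallel and all requirements are even, then the cut and trivial inequalities describe the convex hull of the solutions of the ESNDP.*

The obstacle to Theorem 1 is that each demand crossing a two-node separator may be served through either node. Dynamic programming thus faces exponentially many states. We overcome this with an exchange theorem: on a series–parallel graph, two integer capacity vectors can be replaced by two vectors that have the same sum, differ by at most one on each edge, and keep every connectivity that both originals had. From it we deduce that polynomially many states suffice whenever the two nodes of the separator are connected in the optimal solution. The remaining separators are handled by submodular minimization.

### 1.3. Literature review and related works

For general graphs, Jain (2001) gives a 2-approximation algorithm, and Kerivin and Mahjoub (2005a) survey the field. Feldmann et al. (2021) study the parameterized complexity of the problem, with parameters such as the sum of the requirements.

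On series–parallel graphs, polynomial algorithms are given for types in $\{0,1\}$ by Takamizawa et al. (1982) and Wald and Colbourn (1983), for types in $\{0,2\}$ by Winter (1986), and for types in $\{0,1,2\}$ by Raghavan (2004).

The polytope is described for uniform types by Mahjoub (1994) and Didi Biha and Mahjoub (1996). Types in $\{0,k\}$ with $k$ even are treated by Baïou and Mahjoub (1997) and Didi Biha and Mahjoub (2000). Kerivin and Mahjoub (2005b) settle arbitrary even types, and Theorem 2 extends their theorem to pairwise requirements. Didi Biha et al. (2008) obtain partial results for types in $\{1,2\}$.

All these works concern connectivity types, where every demand can be referred to one node of highest type. For pairwise requirements, the closest result is due to Bateni et al. (2011). They solve the Steiner forest problem, in which all requirements equal 1, on series–parallel graphs by submodular minimization. Section 5.2 adapts their idea. We know of no earlier polynomial algorithm for pairwise requirements in $\{1,2,3\}$. Our exchange theorem is in the spirit of discrete midpoint convexity (Murota, 2003), but uses no result of that theory.

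### 1.4. Organization of the paper

Section 2 introduces the formulation by triangles and proves Theorem 2. Section 3 proves the exchange theorem. Section 4 uses it to reduce the number of states. Section 5 presents the algorithm, and Section 6 concludes.

### 1.5. Notations

A graph is *series–parallel* if it has no $K_4$ minor. The set of edges with exactly one end in $S$ is $\delta(S)$. A *capacity vector* $X$ gives each edge a nonnegative integer multiplicity. We write $\lambda_X(u,v)$, or $\lambda(u,v)$, for the resulting edge-connectivity between $u$ and $v$, with $\lambda(u,u)=\infty$. Two nodes are *$r$-connected* if $\lambda(u,v)\ge r$. This is an equivalence relation.

We often use the following replacement rule. Suppose a network consists of two parts that share only the nodes $s,t$. Then connectivities between nodes of one part do not change if the other part is replaced by an edge $st$ whose capacity is the $s$–$t$ connectivity of that other part.

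A *2-tree* is built from one edge by repeatedly adding a node adjacent to both ends of an existing edge. The construction can start from any of its edges. We use four standard facts.

- Up to parallel edges, a series–parallel graph with at least two nodes is a spanning subgraph of a 2-tree, which can be found in polynomial time (Wald and Colbourn, 1983).
- The bipartite incidence graph between the edges and the triangles of a 2-tree is a tree, which we call the *incidence tree*.
- The triangles of a 2-tree form a basis of its cycle space over GF(2). We write $\oplus$ for symmetric difference, and $\partial\Sigma$ for the sum of a set $\Sigma$ of triangles.
- In a 2-tree, every minimal node set separating two nonadjacent nodes consists of the two ends of an edge.

## 2. Formulation and associated polytope

Let ESNDP$(G)$ be the convex hull of the incidence vectors of solutions. By Menger's theorem, these vectors are the integer points satisfying the *cut* and *trivial inequalities*

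$$x(\delta(S))\ge r_d\quad\text{for every demand } d \text{ and every } S \text{ separating its ends},\tag{1}$$

$$0\le x(e)\le 1\quad\text{for all } e\in E.\tag{2}$$

### 2.1. A formulation by triangles

**Lemma 1.** *Suppose that $u$ and $v$ are $r$-connected and that every $u$–$v$ path meets $\{s,t\}$. Then $u$ is $r$-connected to $s$ or to $t$.*

*Proof.* Otherwise there are sets $S\ni s$ and $S'\ni t$ that avoid $u$ and have cuts of capacity less than $r$. They also avoid $v$. Each of $r$ edge-disjoint $u$–$v$ paths uses two edges of $\delta(S)$ or two edges of $\delta(S')$. The two capacities thus add up to at least $2r$, a contradiction. □

Let $X$ be a capacity vector on a 2-tree $T$. A *labeling* $y$ gives each triangle $\Delta$ a nonnegative integer $y_\Delta$. For each edge $e$, put

$$K_e=X_e+\sum_{\Delta\ni e}y_\Delta .$$

The labeling is *admissible* if

$$2y_\Delta\le K_e\quad\text{whenever } e\in\Delta.\tag{3}$$

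For $e\in\Delta$, consider the part of $T$ that hangs on $e$ away from $\Delta$, including $e$ itself. Let $c(e,\Delta)$ be the connectivity between the ends of $e$ within that part. The *canonical labeling* is $y_\Delta=\min_{e\in\Delta}c(e,\Delta)$.

**Proposition 1.**

1. *If $y$ is admissible, then $c(e,\Delta)\ge y_\Delta$ for all $e\in\Delta$, and the ends of each edge $e$ are $K_e$-connected.*
2. *The canonical labeling is admissible. For this labeling, any two $r$-connected nodes are joined by a path of $T$ whose edges have $K_e\ge r$.*

*Proof.* Let $\lambda(e)$ be the connectivity between the ends of $e$. Let $\tau(e,\Delta)$ be the minimum of $c(f,\Delta)$ over the two other edges $f$ of $\Delta$. Then

$$\lambda(e)=X_e+\sum_{\Delta\ni e}\tau(e,\Delta),\qquad c(e,\Delta)=\lambda(e)-\tau(e,\Delta).$$

1. By induction on the size of the hanging part, $\tau(e,\Gamma)\ge y_\Gamma$ for each triangle $\Gamma\ne\Delta$ on $e$. Hence $c(e,\Delta)\ge K_e-y_\Delta\ge y_\Delta$. It follows that $\tau\ge y$ everywhere, and so $\lambda(e)\ge K_e$.

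2. We have $y_\Delta=\min\{\tau(e,\Delta),c(e,\Delta)\}$ for each $e\in\Delta$. Call $\Delta$ *dominant* at $e$ if $\tau(e,\Delta)>c(e,\Delta)$. If no triangle is dominant at $e$, then $K_e=\lambda(e)$ and (3) holds at $e$. If $\Delta$ is dominant at $e$, then $y_\Gamma=\tau(e,\Gamma)\le y_\Delta$ for the other triangles $\Gamma$ on $e$, and $K_e=2y_\Delta$. So (3) holds again.

In the second case, each other edge $f$ of $\Delta$ has $\lambda(f)=c(f,\Delta)+c(e,\Delta)\ge\lambda(e)$, and $\Delta$ is not dominant at $f$. Replace $e$ by these two edges and repeat. Each replacement moves away from $e$ in the incidence tree, so the process stops. It joins the ends of $e$ by edges $f$ with $K_f=\lambda(f)\ge\lambda(e)$.

It remains to see that each class $C$ of $r$-connected nodes induces a connected subgraph of $T$. If not, $V\setminus C$ contains a minimal separator of two nodes of $C$. This separator has two nodes, which contradicts Lemma 1. □

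A *join* for a demand is an edge set whose odd-degree nodes are the ends of the demand. If the ends coincide, a join has no odd-degree node. A *certificate* $(y,J)$ for $X$ consists of an admissible labeling $y$ and, for each demand $d$, a join $J_d$ with $K_e\ge r_d$ for all $e\in J_d$.

By Proposition 1, **$X$ satisfies all demands if and only if it has a certificate**. In that case it has a *canonical certificate*, meaning one with the canonical labeling.

### 2.2. Even requirements

The *items* at an edge $e$ are $e$ itself and the triangles containing it. Suppose that each item has a nonnegative integer value. A *split* writes each value as an ordered sum of two integers differing by at most one. This gives two columns, with sums $\kappa$ and $\kappa'$. The split is *admissible* if, in each column, the entry of every triangle is at most half of the column sum.

**Lemma 2.** *Suppose that the values add up to $M$ and that every triangle has value at most $M/2$. Then there is an admissible split for which one of the following holds.*

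1. *$|\kappa-\kappa'|\le 1$.*
2. *Some triangle has odd value $m=M/2$, and $(\kappa,\kappa')=(m+1,m-1)$.*
3. *Three triangles have value 1, all other items have value 0, and $(\kappa,\kappa')=(3,0)$.*

*Proof.* Put $m=\lfloor M/2\rfloor$. Call a triangle *critical* if its value is odd and equal to $m$. For any other triangle, twice its larger half is an even number at most $m$. If no triangle is critical, round the odd items up and down alternately. This gives case 1.

If one or two triangles are critical, round them up in the first column. Split the other items as evenly as possible so that $\kappa=m+1$. This is possible because those items total $m$ or $m+1$ when one triangle is critical, and 0 or 1 when two are. Then $\kappa'\in\{m-1,m\}$. As $m$ is odd, the split is admissible, and case 1 or 2 holds.

If at least three triangles are critical, then $3m\le 2m+1$. So $m=1$ and $M=3$, and we take the split of case 3. □

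*Proof of Theorem 2.* Embed $G$ in a 2-tree $T$. We first show that every capacity vector $Z$ on $T$ is a sum $Y+Y'$ with $|Y_e-Y'_e|\le1$ for all $e$ and

$$\min\{\lambda_Y(u,v),\lambda_{Y'}(u,v)\}\ge 2\lfloor\lambda_Z(u,v)/4\rfloor\quad\text{for all } u\ne v.\tag{4}$$

Apply Lemma 2 at each edge $e$ to $Z_e$ and the canonical labels. Both column sums are at least $2\lfloor K_e/4\rfloor$. Traverse the incidence tree and order the columns at each new edge so that every triangle is split in the same way at its three edges. The two columns then define $Y$ and $Y'$, with admissible labelings. Proposition 1 gives (4).

Now let $x$ satisfy (1) and (2), with $2^px$ integral. Let $\bar x_e$ be the sum of $x$ over the parallel copies of $e\in E(T)$. Halve $2^p\bar x$ repeatedly as above. Since the requirements are even, (4) shows that the $2^p$ resulting vectors satisfy all demands. Their average is $\bar x$, and their entries are $\lfloor\bar x_e\rfloor$ or $\lceil\bar x_e\rceil$.

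On the copies of $e$, the vector $x$ is a convex combination of 0–1 vectors with $\lfloor\bar x_e\rfloor$ or $\lceil\bar x_e\rceil$ ones. The two cardinalities occur in the same proportions as above, because the mean determines them. Combining these decompositions shows that $x\in\text{ESNDP}(G)$.

Finally, rounding up to multiples of $2^{-p}$ preserves (1) and (2). Every solution of these inequalities is therefore a limit of points of ESNDP$(G)$, which is closed. □

## 3. An exchange theorem

Halving can fail for odd requirements. We show that it succeeds when the vector to be halved is the sum of two solutions.

Let $X$ and $X'$ be capacity vectors on a 2-tree, with certificates $(y,J)$ and $(y',J')$ for the same demands. Two joins for one demand *agree at* $\Delta$ if $\Delta$ is not among the triangles whose sum is their symmetric difference. A demand $d$ *switches at* $\Delta$ if $J_d$ and $J'_d$ do not agree at $\Delta$ and $r_d>2\max\{y_\Delta,y'_\Delta\}$.

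Let $\rho_\Delta$ be the largest requirement of a demand switching at $\Delta$, or 0 if there is none. Omitting the subscript $\Delta$, define

$$(a,a')=\begin{cases}(\max\{y,\rho-y\},\ y')&\text{if } y>y',\\ (y,\ \max\{y',\rho-y'\})&\text{if } y<y',\\ (h,h)\ \text{ with } h=\max\{y,\lfloor\rho/2\rfloor\}&\text{if } y=y',\end{cases}\qquad m=a+a'.\tag{5}$$

Thus $a\ge y$ and $a'\ge y'$. If $\rho=0$, then $m=y+y'$. If $\rho>0$, then $m=\rho-|y-y'|$ when $y\ne y'$, and $m=2\lfloor\rho/2\rfloor$ when $y=y'$.

**Theorem 3.** *There are capacity vectors $Y,Y'$ with certificates $(\eta,I)$ and $(\eta',I')$ for these demands such that the following hold.*

1. *$Y+Y'=X+X'$, and $|Y_e-Y'_e|\le1$ for all $e$.*
2. *$\{\eta_\Delta,\eta'_\Delta\}=\{\lfloor m_\Delta/2\rfloor,\lceil m_\Delta/2\rceil\}$ for all $\Delta$.*
3. *Let $r_d>2y_\Delta$. If $d$ does not switch at $\Delta$, or if $y_\Delta<y'_\Delta$, then $I_d$ and $I'_d$ agree with $J_d$ at $\Delta$. If $d$ switches at $\Delta$ and $y_\Delta>y'_\Delta$, then they agree with $J'_d$ at $\Delta$.*

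*Proof.* Suppose that $J_d$ and $J'_d$ disagree at $\Delta$ but $d$ does not switch there. If $2y_\Delta\ge r_d$, replace $J_d$ by $J_d\oplus\Delta$. Otherwise $2y'_\Delta\ge r_d$, and we replace $J'_d$ by $J'_d\oplus\Delta$. By (3), we still have certificates. It suffices to prove the theorem for them. So assume that $J_d\oplus J'_d=\partial\Sigma_d$, where $\Sigma_d$ is the set of triangles at which $d$ switches.

Partition $\Sigma_d$ into $\Sigma_d^>$, $\Sigma_d^<$ and $\Sigma_d^=$, according as $y>y'$, $y<y'$ or $y=y'$. Define the joins

$$L_d=J_d\oplus\partial\Sigma_d^>,\qquad L'_d=J'_d\oplus\partial\Sigma_d^<.$$

Then $L_d\oplus L'_d=\partial\Sigma_d^=$.

Fix an edge $e$, and put

$$A=X_e+\sum_{\Delta\ni e}a_\Delta,\qquad A'=X'_e+\sum_{\Delta\ni e}a'_\Delta,\qquad M=A+A'.$$

Give the item $e$ the value $X_e+X'_e$, and each triangle on $e$ the value $m_\Delta$.

**Claim 1.** *Every triangle $\Delta$ on $e$ has $m_\Delta\le M-m_\Delta$.*

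If $\rho_\Delta=0$, add the inequalities (3) for the two certificates. Otherwise let $d$ switch at $\Delta$, with $r:=r_d=\rho_\Delta$. If $e\in J_d$, then

$$M-m_\Delta\ge(K_e-y_\Delta)+(K'_e-y'_\Delta)\ge r-y_\Delta+y'_\Delta\ge m_\Delta.$$

The case $e\in J'_d$ is symmetric.

If $e$ is in neither join, it lies in a second triangle $\Gamma\in\Sigma_d$, and $\rho_\Gamma\ge r$. If $y_\Gamma=y'_\Gamma$, then $m_\Gamma\ge2\lfloor r/2\rfloor\ge m_\Delta$. Otherwise put $\omega=K_e-y_\Delta-y_\Gamma$, and define $\omega'$ likewise. By (3), $|y_\Delta-y_\Gamma|\le\omega$ and $|y'_\Delta-y'_\Gamma|\le\omega'$. Hence

$$M-m_\Delta\ge r-|y_\Gamma-y'_\Gamma|+\omega+\omega'\ge r-|y_\Delta-y'_\Delta|\ge m_\Delta.$$

**Claim 2.** *There is an admissible split at $e$ with $\kappa\ge\min\{A,\lceil M/2\rceil\}$ and $\kappa'\ge\min\{A',\lceil M/2\rceil\}$.*

Apply Lemma 2. If $\min\{\kappa,\kappa'\}\ge\min\{A,A'\}$, it suffices to order the columns in the same way as $A$ and $A'$. This settles case 1.

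In case 2, some triangle has odd value $m=M/2$. Then $y\ne y'$ at this triangle, say $y>y'$. By (3), $A-a\ge y>y'=a'$. Hence $A>m$ and $A'\le m-1$, as needed.

In case 3, all values are at most 1. Since $\rho\ge2$ implies $m\ge2$, every triangle on $e$ has $\rho\le1$, and so $(a,a')=(y,y')$. The entries of $(X,y)$ and $(X',y')$ themselves then form an admissible split, with $(\kappa,\kappa')=(A,A')$.

**Claim 3.** *For this split, $e\in L_d$ implies $\kappa\ge r_d$, and $e\in L'_d$ implies $\kappa'\ge r_d$.*

By symmetry, let $e\in L_d$, and put $r=r_d$. Either $e\in J_d$, or $e$ lies in some $\Gamma\in\Sigma_d^>$. In the latter case, $a_\Gamma\ge r-y_\Gamma$ and $K_e-y_\Gamma\ge y_\Gamma$. So in both cases

$$K_e+\sum_{\Gamma\in\Sigma_d^>,\ \Gamma\ni e}(a_\Gamma-y_\Gamma)\ge r.\tag{6}$$

In particular $A\ge r$. By Claim 2, it remains to show that $M\ge2r-1$. Consider the triangles of $\Sigma_d^=$ that contain $e$.

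- If there is none, then $e\in L'_d$, and $A'\ge r$ by the same argument.
- If there is exactly one, $\Delta$, then (6) gives $A-a_\Delta\ge r-y_\Delta$. Also (3) gives $A'-a'_\Delta\ge y'_\Delta=y_\Delta$. Hence $M\ge r+m_\Delta\ge2r-1$.
- If there are at least two, then $A'\ge2\lfloor r/2\rfloor\ge r-1$.

This proves Claim 3.

Now traverse the incidence tree, and at each edge assign one column to $Y$ and the other to $Y'$. When a triangle is reached, only one of its edges has been treated. If $y\ne y'$ at this triangle, choose the columns at its other two edges so that it receives the same entry at all three. If $y=y'$, its two halves are equal. In that case let $Y$ take the first column at all three edges, or the second column at all three.

This defines $Y$ and $Y'$, with admissible labelings $\eta$ and $\eta'$, satisfying statements 1 and 2.

Obtain $I_d$ from $L_d$ by adding the triangles of $\Sigma_d^=$ at which $Y$ takes the second column. Then $I_d$ coincides with $L_d$ on the edges where $Y$ takes the first column, and with $L'_d$ on the others. By Claim 3, $(\eta,I)$ is a certificate for $Y$. Define $I'_d$ in the same way for $Y'$. Statement 3 follows from the definition of $L_d$. □

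## 4. Reduction of the state space

### 4.1. Pieces and states

We may assume that there is a demand and that $G$ itself is a solution. The largest requirement $R$ is then at most $|E|$. Edges of negative weight can be given weight zero and added to the solution at the end.

Add an isolated node to $G$, and embed the result in a 2-tree $T$. Give each edge of $T$ another $R$ *dummy* copies, each heavier than the whole of $G$. Scale the weights to sufficiently large integers and add distinct powers of two to them. Distinct edge sets then have distinct weights, and all earlier strict comparisons are preserved. The encoding length stays polynomial.

For a vector $X$ with entries in $\{0,\dots,R\}$, let $\gamma(X)$ be the weight obtained by taking the $X_e$ cheapest copies of each edge $e$. Distinct vectors have distinct costs. Since $\gamma$ is separable and convex, the vectors of Theorem 3 satisfy

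$$\gamma(Y)+\gamma(Y')\le\gamma(X)+\gamma(X').\tag{7}$$

Root $T$ at an edge incident with the added node. The part built on an edge $st$ is the parallel composition of $st$ with one branch for each node $v$ attached to $st$. Each branch is the series composition of the parts built on $sv$ and $vt$. Performing the parallel compositions two at a time gives a binary decomposition of $T$, whose members we call *pieces*.

Each piece $H$ has ordered ends $s,t$, and it becomes a 2-tree when the edge $st$ is added if missing. It is a single edge, or it has two *children* $H_1,H_2$. In a series piece, the children have ends $s,v$ and $v,t$. We write $H+z$ for $H$ with an extra edge $st$ of capacity $z$.

Anchor each end of each demand at one edge of $T$ incident with it. A demand is *inner* to $H$ if both of its anchors are in $H$. It *crosses* $H$ if exactly one is, and then $u_d$ denotes the end anchored in $H$.

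A *routing* $\sigma$ maps each crossing demand to $s$ or $t$. A *state* is a triple $(c,z,\sigma)$, where $c$ and $z$ are integers between 0 and $R(|E(T)|+1)$. A vector in $\{0,\dots,R\}^{E(H)}$ *realizes* the state if:

- $s$ and $t$ are $c$-connected in $H$;
- in $H+z$, every inner demand is satisfied, and $u_d$ is $r_d$-connected to $\sigma(d)$ for every crossing demand $d$.

Let $X^H$ be the cheapest vector realizing $(0,R,\sigma)$. It does not depend on $\sigma$, since $s$ and $t$ are $R$-connected in $H+R$. The vector $X^T$ uses no dummy copy, so the extra edge at the added node is of no use to it. Hence **$X^T$ solves the ESNDP**.

A *shore* of $H$ is a node set defined recursively.

- The only shore of an edge is $\{t\}$.
- The shores of a parallel piece are the sets $S_1\cup S_2$.
- The shores of a series piece are the sets $S_1\cup V(H_2)$ and the sets $S_2$.

Here $S_i$ is a shore of $H_i$. Equivalently, direct every edge from its first end to its second. The shores are then the sets that contain $t$, avoid $s$ and have no leaving arc.

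Every capacity vector has a minimum $s$–$t$ cut in $H$ given by a shore, which we call a *minimum shore*. Fix a minimum shore $S^H$ for $X^H$. Each shore $S$ defines a routing $\sigma_S$, with $\sigma_S(d)=t$ if and only if $u_d\in S$.

### 4.2. Routings of an optimal solution

Fix a piece $N$, and consider the network $N+R$ with capacities $X=X^N$. For a piece $H\subseteq N$, let $c(H)$ and $z(H)$ be the connectivities between its ends inside and outside $H$. The total connectivity between its ends is $c(H)+z(H)$.

A routing $\sigma$ of $H$ is *valid* if each $u_d$ is $r_d$-connected to $\sigma(d)$ in this network. By Lemma 1, a valid routing exists. If $r_d\le c(H)+z(H)$, both ends are valid choices for $d$. Otherwise only one is, namely the end on the same side as $u_d$ of any minimum shore. In particular, every minimum shore for $X$ defines a valid routing.

Let $\sigma$ be valid. Any vector realizing $(c(H),z(H),\sigma)$ can be substituted for the restriction $X|_H$, by the replacement rule and transitivity. Therefore $X|_H$ is the cheapest vector realizing this state.

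The next proposition is the main step. When a piece is less connected than its surroundings, a valid routing can be computed from that piece alone.

**Proposition 2.** *If $c(H)<z(H)$, then the routing defined by $S^H$ is valid.*

*Proof.* Write $c=c(H)$ and $z=z(H)$, and fix a valid routing $\sigma$. Add to $H$ the edge $st$ with capacity 0 if it is missing, and a new node $o$ adjacent to $s$ and $t$. This gives a 2-tree $\hat H$ with a triangle $\Delta_0=ost$.

The demands on $\hat H$ are the inner demands of $H$ and, for each crossing demand $d$, the pair $u_d,\sigma(d)$ with requirement $r_d$. Call a demand *high* if $r_d>c+z$. A high demand has $r_d\ge2c+2$. Two joins for the same demand agree at $\Delta_0$ exactly when both or neither pass through $o$.

With capacity $z$ on $os$ and $ot$, the vector $X|_H$ satisfies these demands. A canonical certificate $(y,J)$ has $y_{\Delta_0}=c$ and $K_{os}=c+z$. Hence the joins $J_d$ of high demands avoid $o$. From now on, give $os$ and $ot$ capacity $\max\{z,R\}$. Then $(y,J)$ remains a certificate.

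A *candidate* is a vector on $H$ that is cheaper than $X|_H$, together with a certificate $(y',J')$ for it on $\hat H$. Its *level* is $\ell=y'_{\Delta_0}$. Apply Theorem 3 to $X|_H$ and a candidate. The added edges keep their capacities. By (7), the cheaper of the two resulting vectors is again a candidate, which we call the *successor*.

**Claim 4.** *No candidate has level $\ell\ge c$.*

Suppose there is one. Choose it to minimize $\zeta$, the maximum of $\ell$ and of the numbers $r_d-\ell$ over the high demands whose join $J'_d$ passes through $o$.

If $\zeta\le z$, its certificate remains one when $os$ and $ot$ have capacity $z$. Indeed $\ell\le z$, and every demand whose join passes through $o$ has $r_d\le z+\ell$. By Proposition 1, the candidate realizes $(c,z,\sigma)$. This contradicts the optimality of $X|_H$.

So $\zeta>z$, and hence $\zeta\ge c+2$. A demand switching at $\Delta_0$ either is not high or has its join $J'_d$ through $o$. In both cases $r_d-\ell\le\zeta$. Then (5) gives

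$$2c\le m_{\Delta_0}\le c+\max\{\ell,\ \rho_{\Delta_0}-\ell\}\le c+\zeta .$$

The level $\ell^*$ of the successor thus satisfies $c\le\ell^*\le\lceil(c+\zeta)/2\rceil<\zeta$.

Suppose that the join of a high demand $d$ passes through $o$ in the successor. By statement 3 of Theorem 3, $d$ switches at $\Delta_0$ and $\ell=c$. Then $r_d\le c+\zeta$, and (5) gives $\ell^*\ge\lfloor r_d/2\rfloor$. Therefore $r_d-\ell^*\le\lceil(c+\zeta)/2\rceil<\zeta$. The successor contradicts the minimality of $\zeta$.

**Claim 5.** *In no candidate does the join of a high demand pass through $o$.*

Otherwise choose such a candidate of largest level $\ell$, and let $d$ be the demand. By Claim 4, $\ell<c$. So $d$ switches at $\Delta_0$, and

$$m_{\Delta_0}\ge r_d-c+\ell\ge c+2+\ell\ge2\ell+3.$$

The successor has a larger level. By statement 3 of Theorem 3, its join for $d$ still passes through $o$. This is a contradiction.

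To finish, suppose that $S^H$ assigns an invalid end to some crossing demand $d$. Then $d$ is high, and $S^H$ separates $u_d$ from $\sigma(d)$. We have $X^H\ne X|_H$, since otherwise this cut of $H+z$ would have capacity $c+z<r_d$. As $X|_H$ realizes $(0,R,\sigma)$, the vector $X^H$ is strictly cheaper. With a canonical certificate it is a candidate.

By Claim 4, its level satisfies $\ell<c<z$. Hence $\ell$ is the capacity of the cut $S^H$ in $H$ under $X^H$. Its labeling stays admissible if $os$ and $ot$ are given capacity $\ell$. The cut $S^H$ of $\hat H$ then has capacity $2\ell$.

By Proposition 1, every edge of this cut other than $ot$ has $K'_e\le2\ell<r_d$, and these values do not depend on the capacities of $os$ and $ot$. The join $J'_d$ must cross the cut, so it uses $ot$. This contradicts Claim 5. □

### 4.3. Short lists of shores

For $k\in\{0,1,2\}$, define a list $\mathcal L_k(H)$ of shores. Put $\mathcal L_0(H)=\{S^H\}$. For $k\ge1$, the list $\mathcal L_k(H)$ consists of $S^H$ and the following shores.

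- If $H$ is parallel: all $S_1\cup S_2$ with $S_1\in\mathcal L_i(H_1)$, $S_2\in\mathcal L_j(H_2)$ and $i+j\le k$.
- If $H$ is series: all $S_1\cup V(H_2)$ with $S_1\in\mathcal L_k(H_1)$, and all $S_2\in\mathcal L_k(H_2)$.

By induction, the lists are nested and $|\mathcal L_k(H)|=O(|E(H)|^k)$. They do not depend on $N$.

**Proposition 3.** *Suppose that $K=c(H)+z(H)\ge1$, and put $k=\lfloor2c(H)/K\rfloor$. Then some shore in $\mathcal L_k(H)$ defines a valid routing.*

*Proof.* We use induction on $H$. The case $k=0$ is Proposition 2, and the case of an edge is trivial. So let $k\ge1$, that is, $c(H)\ge z(H)$.

If $H$ is parallel, its children have the same value of $K$, and their values of $k$ add up to at most $k$. The union of the shores given by induction defines a valid routing.

If $H$ is series, assume by symmetry that $c(H)=c(H_1)\le c(H_2)$. Then $z(H_1)=\min\{z(H),c(H_2)\}=z(H)$, so $H_1$ has the same values of $K$ and $k$. Let $S_1$ be given by induction, and let $S_1^*$ be a minimum shore of $H_1$ for $X$. These two shores agree on $u_d$ for every demand crossing $H_1$ with $r_d>K$. Hence $S_1\cup V(H_2)$ agrees with the minimum shore $S_1^*\cup V(H_2)$ on $u_d$ for every demand crossing $H$ with $r_d>K$. Its routing is therefore valid. □

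## 5. Polynomial-time algorithm

### 5.1. Compatible states

Consider states $(c,z,\sigma)$, $(c_1,z_1,\sigma_1)$ and $(c_2,z_2,\sigma_2)$ of a piece $H$ and its children. Form a network $Q$ with three edges, of capacities $z,c_1,c_2$, joining the ends of $H,H_1,H_2$ respectively. A demand that crosses one of these three pieces crosses exactly two. The states are *compatible* if:

- each of $c,z_1,z_2$ is at most the connectivity between the ends of the corresponding edge of $Q$ through the other two edges;
- for each demand $d$ crossing two of the pieces, the two nodes assigned to it are $r_d$-connected in $Q$.

If two vectors realize the states of the children, their union realizes any compatible state of $H$. This follows from the replacement rule and transitivity. Conversely, in the setting of Section 4.2, the actual values $c(\cdot)$ and $z(\cdot)$ with any valid routings give compatible states.

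The *listed* routings of $H$ are those defined by $\mathcal L_2(H)$. If $H$ is a child of a series piece, we list one more routing $\sigma^\dagger$. It sends the demands that also cross the sibling of $H$ to the common node of the two children. It sends the remaining demands to the other end of $H$.

For every state with a listed routing, the algorithm stores the cheapest realizing vector that it finds. We write $F_H(c,z,\sigma)$ for its cost, with value $\infty$ if none is found. The all-$R$ vector is offered to every state with $c\le R$. A vector found for a state is also offered to the states with smaller $c$. Thus $F_H(c,z,\sigma)$ is nondecreasing in $c$, and finite for $c\le R$.

### 5.2. Cuts of capacity zero

Proposition 3 does not apply when $c(H)=z(H)=0$. For this case we optimize over all shores at once, following the idea of Bateni et al. (2011). Define a function $\varphi_H$ on shores. It is 0 for an edge, and $\varphi_{H_1}(S_1)+\varphi_{H_2}(S_2)$ for a parallel piece. For a series piece,

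$$\varphi_H(S_1\cup V(H_2))=\varphi_{H_1}(S_1)+F_{H_2}(k_1,0,\sigma^\dagger),\qquad \varphi_H(S_2)=\varphi_{H_2}(S_2)+F_{H_1}(k_2,0,\sigma^\dagger).\tag{8}$$

Here $k_1$ is the largest $r_d$ over the demands crossing both $H$ and $H_1$ with $u_d\in S_1$. Likewise, $k_2$ is the largest $r_d$ over those crossing both $H$ and $H_2$ with $u_d\notin S_2$. An empty maximum is 0.

Call a shore *clean* if it separates the ends of no inner demand.

**Lemma 3.** *The function $\varphi_H$ is submodular on the lattice of shores. For a clean shore $S$, the recursion yields a vector of cost $\varphi_H(S)$ that realizes $(0,0,\sigma_S)$.*

*Proof.* We use induction. Submodularity is clear for edges and parallel pieces. In a series piece, every shore of the first kind contains every shore of the second kind, so it suffices to check each kind separately. A nondecreasing function of the largest of fixed numbers attached to the elements of a set is submodular. Complementing the argument preserves submodularity. Hence both expressions in (8) are submodular.

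For the second assertion, use the zero vector on an edge. In a parallel piece, the states $(0,0,\sigma_{S_i})$ are compatible with $(0,0,\sigma_S)$ because $S$ is clean.

In a series piece with $S=S_1\cup V(H_2)$, use the states $(0,0,\sigma_{S_1})$ and $(k_1,0,\sigma^\dagger)$. A demand crossing both children is sent twice to $v$, since $S$ is clean. A demand crossing $H$ and $H_2$ is sent twice to $t$. A demand crossing $H$ and $H_1$ is either sent twice to $s$, or is sent to $t$ and $v$ and has $r_d\le k_1$. So the states are compatible. The other kind of shore is symmetric. □

We use the following result (Grötschel et al., 1988; Schrijver, 2000). Let a family of subsets of a finite set be given by conditions of the forms $u\in S$, $u\notin S$ and $u\in S\Rightarrow v\in S$. Then a rational submodular function on this family, given by an evaluation oracle, can be minimized in polynomial time. The clean shores form such a family.

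### 5.3. Framework of the algorithm

A state of an edge is evaluated by trying all its capacities. A state $(c,z,\sigma)$ of any other piece $H$ is evaluated by keeping the cheapest vector produced by the following rules.

1. Combine the stored vectors for every compatible pair of states of the children.
2. If $c=z=0$, minimize $\varphi_H(S)$ over the clean shores with $\sigma_S=\sigma$.
3. If $H$ is series and $c=0$, minimize $\varphi_{H_1}(S_1)+\varphi_{H_2}(S_2)$ over the clean shores $S_1,S_2$ for which $(0,0,\sigma_{S_1})$ and $(0,0,\sigma_{S_2})$ are compatible with $(0,z,\sigma)$.

Rule 2 is a submodular minimization of the stated form. So is Rule 3, in the variable $W=S_1\cup(V(H_2)\setminus S_2)$. Indeed, $v$ is isolated in $Q$, and compatibility amounts to two conditions.

- A demand crossing both children has both ends in $W$, or has both ends outside $W$ and $r_d\le z$.
- A demand crossing $H$ and a child has $u_d\notin W$. In addition, either $r_d\le z$ or $\sigma(d)$ is an end of that child. This last condition does not involve $W$.

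The pieces are processed from the edges upward. At a piece $N$, the algorithm does the following.

(a) It fixes any routing $\sigma_0$, evaluates the states $(c,R,\sigma_0)$ for all $c$, and takes the cheapest vector found as $X^N$.

(b) It computes $S^N$ and the lists $\mathcal L_k(N)$.

(c) It evaluates all states of $N$ with a listed routing.

It returns $X^T$.

*Proof of Theorem 1.* There are $O(|V|)$ pieces. Each has $O(|V|^2)$ listed routings and $O(R^2|V|^2)$ pairs $(c,z)$, and $R\le|E|$. Every rule takes polynomial time, and hence so does the algorithm. By Section 5.1 and Lemma 3, every stored vector realizes its state.

We prove by induction on $N$ that step (a) finds the true vector $X^N$. Assume this for all smaller pieces, so that their lists are correct. Let $X$ be the true vector $X^N$, and use the notation of Section 4.2. Call $H\subseteq N$ a *zero piece* if $c(H)=z(H)=0$. We show the following by induction on $H$.

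(i) If $H$ is a zero piece and $S$ is a minimum shore for $X$, then $\varphi_H(S)\le\gamma(X|_H)$.

(ii) For every valid routing $\sigma$, the evaluation of $(c(H),z(H),\sigma)$ gives cost at most $\gamma(X|_H)$.

Both statements hold for edges.

For (i), the children of a parallel zero piece are zero pieces, and induction applies. In the series case, let $S=S_1\cup V(H_2)$, by symmetry. Then $H_1$ is a zero piece and $z(H_2)=0$. The shore $S$ is clean, and $\sigma_S$ and $\sigma_{S_1}$ are valid.

It follows that the ends of a demand crossing both children are $r_d$-connected to $v$. Also, $u_d$ is $r_d$-connected to $t$ for a demand crossing $H$ and $H_2$. Thus $\sigma^\dagger$ is valid for $H_2$. For a demand counted in $k_1$, the node $u_d$ is $r_d$-connected to both $v$ and $t$, so $c(H_2)\ge k_1$. Now (8), statement (i) for $H_1$, statement (ii) for $H_2$ and the monotonicity of $F_{H_2}$ give (i).

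For (ii), we distinguish three cases.

*Case 1: $H$ is a zero piece.* Its only valid routing is $\sigma_S$ for a minimum shore $S$, and this shore is clean. Rule 2 and (i) give the bound.

*Case 2: neither $H$ nor a child is a zero piece.* By Proposition 3, each child has a listed valid routing. Rule 1 and induction give the bound.

*Case 3: $H$ is not a zero piece, but a child is.* Parallel composition preserves $c+z$, so $H$ is series. Say $H_1$ is a zero piece. Then $c(H)=0$, and hence $z(H)\ge1$. From $0=z(H_1)=\min\{z(H),c(H_2)\}$ we get $c(H_2)=0$, so both children are zero pieces. Their minimum shores are clean and define valid routings. Rule 3 and (i) give the bound.

Finally, $z(N)=R$ and every routing of $N$ is valid. By (ii), step (a) finds a vector of cost at most $\gamma(X)$, which must be $X$. □

### 5.4. Separation in general graphs

Let $G$ be any graph, and let $\pi$ be a partition of its nodes. Shrinking each part gives a graph $G_\pi$, with the demands whose ends lie in different parts. Every solution in $G$ induces a solution in $G_\pi$. Hence every inequality valid for ESNDP$(G_\pi)$ is valid for ESNDP$(G)$.

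**Corollary 1.** *Given a partition $\pi$ such that $G_\pi$ is series–parallel, the class of all inequalities valid for* ESNDP$(G_\pi)$ *can be separated in polynomial time.*

*Proof.* By Theorem 1, any rational linear function can be optimized over this 0–1 polytope in polynomial time. Apply the equivalence of optimization and separation (Grötschel et al., 1988). □

For connectivity types, this class contains the SP-partition, partition and $F$-partition inequalities induced by $\pi$ or by any coarser partition.

## 6. Concluding remarks

We have shown that the edge survivable network design problem with arbitrary pairwise requirements is polynomial on series–parallel graphs. We have also shown that its cut relaxation is integral on these graphs when the requirements are even.

Three questions remain open. First, the running time is a polynomial of high degree, and a faster algorithm would be needed to use Corollary 1 within branch-and-cut. Second, if edge multiplicities and requirements are encoded in binary, our algorithm is only pseudo-polynomial. Third, we have no explicit linear description of the polytope when some pairwise requirements are odd.
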